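# Validation of solutions of complementarity problems: The case of a monotone or sufficient model

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a test for the presence or absence of solutions of a nonlinear complementarity problem in a multi-dimensional interval. The function $f$ is assumed to satisfy $|f-h|\le d$ for a model $h$ that is monotone, or more generally of class $P_*(\kappa)$ with known $\kappa$. The inclusion test must succeed if every continuous perturbation of $f$ of size at most $8(1+4\kappa)\|d\|_1$ has a solution in the interval of half the radius. Solutions may be degenerate and need not be isolated. The test runs in polynomial time for rational affine models that are monotone after a given row scaling. Unless P = NP, no polynomial-time test based on interval slopes can improve this threshold by more than an absolute constant factor. The underlying existence theorem contains the inclusion test of Alefeld, Chen and Potra as a special case.

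*Mathematics Subject Classification (2020):* 65G20, 90C33, 68Q17

## 1 Introduction

Given a continuous function $f:R^n_+\to R^n$, the nonlinear complementarity problem (NCP) asks for a vector $y$ with

$$y\ge 0,\qquad f(y)\ge 0,\qquad y^{\mathrm T}f(y)=0 .$$

A numerical method returns a point $x$ with a small residual, and the existence of a solution near $x$ has to be proved separately. Alefeld, Chen and Potra did this for affine $f$ in [1] and for general $f$ in [2]. From an interval slope of $f$ and the solutions of $2n$ global optimization problems, they construct an interval slope $\delta F$ of $F(y)=\min(f(y),y)$ [2, Theorem 3.1]. An interval $[x]$ then contains a solution if

$$x-A^{-1}F(x)+(I-A^{-1}\delta F(x,[x]))([x]-x)\subseteq[x] \tag{1.1}$$

for some nonsingular matrix $A$. This condition is only sufficient. Example 1 below shows that it can fail for every $A$ on a strongly monotone linear problem with two unknowns and exact data.

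Later methods exploit a diagonal or tridiagonal nonlinear part [3,5], or bound the error through a linear system with interval data [4]. There are also error bounds for P matrices [6] and theorems of Kantorovich type [16,18]. These results rely on special structure or on regularity of a linearization. For square systems of equations, the topological degree detects zeros that survive all small perturbations [8,9], but the algorithms work on grids or triangulations whose size is exponential in $n$.

We measure a test by the notion of robustness used in [8]. Call $f$ *$t$-solvable* on an interval $X$ if the NCP has a solution in $X$ for every continuous $g$ with $\|g(y)-f(y)\|_\infty\le t$ on $X$. Call $f$ *$t$-unsolvable* on $X$ if no such $g$ has a solution there. When $f$ is known only up to an error $t$, no method can validate $X$ unless $f$ is $t$-solvable on $X$.

Suppose that $|f-h|\le d$ on an interval of radius $R$, where $h$ is a $P_*(\kappa)$ function and $K=1+4\kappa$ is known. For monotone $h$ we have $K=1$. Our test evaluates $h$ at one point for each face of the interval. We prove that it succeeds whenever $f$ is $t$-solvable on the interval of radius $R/2$ for

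$$t=8K\|d\|_1 . \tag{1.2}$$

A corresponding statement holds for exclusion. No condition number occurs in (1.2). We also prove that, unless P = NP, no polynomial-time test based on interval slopes can replace the number 8 by a sufficiently small absolute constant. We know of no earlier validation method for the NCP with a guarantee of this kind.

Several ingredients are classical. Existence is obtained from a truncated problem, as in Moré [13]. Finitely many points of the graph of a monotone map are used to bound the others, an idea related to local boundedness [15]. Comparisons between the largest and smallest componentwise products appear in [19]. Perturbations along the coordinate directions are used in [10] to estimate condition measures of conic systems.

Sect. 2 introduces the models. Sect. 3 contains the test and its guarantee, and Sect. 4 the lower bound. Sect. 5 gives the algorithm, its behavior on small intervals, and two examples. Throughout, $e=(1,\dots,1)^{\mathrm T}$, $e_i$ is the $i$th unit vector, and positive semidefinite matrices need not be symmetric. For $x\ge0$ we write

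$$[x]_r=\{y\in R^n_+:\ \|y-x\|_\infty\le r\}.$$

## 2 The model of an NCP

Let $X=[a,b]$ with $0\le a<b$. The *free faces* of $X$ are the upper faces $y_i=b_i$ and those lower faces $y_i=a_i$ for which $a_i>0$. A point $y\in X$ is *stationary for $g$ in coordinate $j$* if

$$(y'_j-y_j)\,g_j(y)\ge0\quad\text{for all } y'\in X .$$

This means that $g_j(y)\le0$ if $y_j>a_j$, and $g_j(y)\ge0$ if $y_j<b_j$. The point is *stationary* if this holds for every $j$.

**Lemma 2.1** *Let $g:X\to R^n$ be continuous.*

1. *There is a stationary point. For each $i$ and each $c\in[a_i,b_i]$, there is also a point $p\in X$ with $p_i=c$ that is stationary in all coordinates $j\ne i$.*
2. *Every solution in $X$ of the NCP for $g$ is stationary. A stationary point $y$ is a solution if $g_i(y)=0$ whenever $y_i=b_i$ or $y_i=a_i>0$.*

*Proof.* The stationary points are the fixed points of $y\mapsto\Pi_X(y-g(y))$, where $\Pi_X$ is the projection onto $X$. Brouwer's theorem gives one. The same argument applies to the section $y_i=c$ after deleting $g_i$. Part 2 follows by comparing the sign conditions. □

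**Definition 2.1** *A continuous map $h:X\to R^n$ is a model with constants $K\ge0$ and $\sigma\ge0$ if, for all $y,p\in X$, the products $\pi_j=(y_j-p_j)(h_j(y)-h_j(p))$ satisfy*

$$\pi_i+K\sum_{j\ne i}\max(\pi_j,0)\ \ge\ \sigma\,(y_i-p_i)^2,\qquad i=1,\dots,n. \tag{2.1}$$

Recall that $h$ is a $P_*(\kappa)$ function if $\sum_j\max(\pi_j,(1+4\kappa)\pi_j)\ge0$ for all $y,p$. The case $\kappa=0$ is monotonicity. An affine map has this property for some $\kappa\ge0$ exactly when its matrix is sufficient [11,17].

**Proposition 2.1**

1. *A continuous $P_*(\kappa)$ function is a model with $K=1+4\kappa$ and $\sigma=0$.*
2. *If $Dh$ is continuous and monotone for a diagonal matrix $D$ with $1\le D_{jj}\le K$, then $h$ is a model with constants $K$ and $0$.*
3. *If $M$ is a P matrix, then $My+q$ is a model with $K=\|M\|_\infty/c(M)$ and $\sigma=0$, where $c(M)=\min_{\|z\|_\infty=1}\max_j z_j(Mz)_j>0$.*
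4. *The map $y\mapsto y+q$ is a model with $K=0$ and $\sigma=1$.*

*Proof.* In parts 1–3 we may assume $\pi_i<0$. Part 1 follows by omitting the negative terms with $j\ne i$. Part 2 reduces to part 1, because $0\le\sum_jD_{jj}\pi_j\le\sum_j\max(\pi_j,K\pi_j)$. In part 3, put $z=y-p$. Then $\pi_i\ge-\|M\|_\infty\|z\|_\infty^2$, while $\pi_j\ge c(M)\|z\|_\infty^2$ for some $j\neq i$. Part 4 is immediate. □

## 3 Interval evaluation

Let $h$ be a model and let $f$ be continuous with

$$|f(y)-h(y)|\le d\quad\text{for all }y\in X. \tag{3.1}$$

The function $f$ need not satisfy (2.1). Such a bound follows from the data used in [2]. Indeed, let $X=[x]_R$ and let $\delta f$ be an interval matrix with

$$f(y)-f(x)\in\delta f\cdot(y-x)\quad\text{for all }y\in X. \tag{3.2}$$

Then, for any matrix $M$, (3.1) holds with

$$h(y)=f(x)+M(y-x),\qquad d=R\,|\delta f-M|\,e, \tag{3.3}$$

where $|\cdot|$ denotes the largest absolute value in each interval entry.

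For $p\in X$, let $\psi_j(p)$ be the upper endpoint of the interval product $(p_j-[a_j,b_j])\,(h_j(p)+[-d_j,d_j])$. Thus

$$\psi_j(p)=\max\{(b_j-p_j)(d_j-h_j(p)),\ (p_j-a_j)(d_j+h_j(p))\}\ge0 .$$

Fix $\gamma>0$ and put

$$\eta_i(p)=d_i-\sigma\gamma+\frac K\gamma\sum_{j\ne i}\psi_j(p). \tag{3.4}$$

The next lemma bounds $f_i$ only at the stationary points of $f$. This is the reason why one evaluation of $h$ is enough.

**Lemma 3.1** *Let $y$ be a stationary point of $f$, and let $p\in X$ be arbitrary. Then*

$$\begin{aligned}
f_i(y)&\ge h_i(p)-\eta_i(p)&&\text{if } y_i\ge p_i+\gamma,\\
f_i(y)&\le h_i(p)+\eta_i(p)&&\text{if } y_i\le p_i-\gamma .
\end{aligned}$$

*Proof.* Put $z=y-p$. Stationarity gives $z_jf_j(y)\le0$. Hence, by (3.1),

$$\pi_j\le d_j|z_j|-z_jh_j(p)\le\psi_j(p).$$

The second inequality holds because the middle term is convex in $z_j\in[a_j-p_j,b_j-p_j]$. Now (2.1) yields

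$$z_i\,(h_i(y)-h_i(p))\ge\sigma z_i^2-K\sum_{j\ne i}\psi_j(p).$$

Divide by $|z_i|\ge\gamma$ and use (3.1) once more. □

**Theorem 3.1** *Let $h$ be a model, and let $f$ be continuous and satisfy (3.1).*

1. *Suppose that for each free face there is a point $p\in X$ with*

$$\begin{aligned}
p_i&=b_i-\gamma, & h_i(p)&\ge\eta_i(p) &&\text{for the face } y_i=b_i,\\
p_i&=a_i+\gamma, & h_i(p)&\le-\eta_i(p) &&\text{for the face } y_i=a_i>0.
\end{aligned} \tag{3.5}$$

   *Then the NCP has a solution in $X$.*

2. *Let $p\in X$. If $h_i(p)<-\eta_i(p)$, then no solution in $X$ has $y_i\le p_i-\gamma$. If $h_i(p)>\eta_i(p)$, then no solution in $X$ has $y_i\ge p_i+\gamma$.*

*Proof.* 1) Let $y$ be a stationary point of $f$. If $y_i=b_i$, then $f_i(y)\le0$ by stationarity and $f_i(y)\ge0$ by Lemma 3.1. In the same way, $f_i(y)=0$ if $y_i=a_i>0$. By Lemma 2.1, $y$ is a solution.

2) A solution $y$ is stationary. In the first case Lemma 3.1 would give $f_i(y)<0$. In the second it would give $f_i(y)>0$ although $y_i>0$. □

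*Remark 3.1* Test (1.1) is the case $K=0$ of this theorem. Let $[x]=x+R[-e,e]$ and $c=A^{-1}F(x)$. Translate $[x]$ into the open positive orthant, where the NCP for $A^{-1}F$ is the equation $F=0$. By [2, Theorem 3.1], the function $A^{-1}F$ satisfies (3.1) with

$$h(y)=c+y-x,\qquad d=R\,|I-A^{-1}\delta F(x,[x])|\,e .$$

Here $K=0$ and $\sigma=1$. Conditions (3.5) become $|c|+d\le Re$, which is (1.1).

Theorem 3.1 allows arbitrary points $p$, so they may come from an unverified computation. We now show how to choose them when $h$ models $f$ itself.

**Theorem 3.2** *Let $X=[x]_R$, let $h$ be a model with $K\ge1$, and let $f$ be continuous and satisfy (3.1). For $0<\gamma<R$ put*

$$t=\frac{2KR}{\gamma}\,\|d\|_1 .$$

1. *Suppose that $f$ is $t$-solvable on $[x]_r$ for some $0<r<R-\gamma$. For a free face with index $i$, let $p\in X$ be any point that has the value $p_i$ prescribed in (3.5) and is stationary for $h$ in all other coordinates. Then $p$ satisfies (3.5).*
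2. *Suppose that $f$ is $t$-unsolvable on $X$, and let $p$ be any stationary point of $h$. Then there is an index $i$ such that*

$$p_i=b_i,\ \ h_i(p)<-\eta_i(p),\qquad\text{or}\qquad p_i=a_i>0,\ \ h_i(p)>\eta_i(p). \tag{3.6}$$

*Whenever (3.6) holds, the NCP has no solution in $[x]_{R-\gamma}$.*

*Proof.* If $p$ is stationary for $h$ in coordinate $j$, then $\psi_j(p)\le(b_j-a_j)d_j\le2Rd_j$. Since $2KR/\gamma\ge2$, we have $t\ge2\|d\|_\infty$, and in both parts

$$\eta_i(p)\le d_i+\frac{2KR}{\gamma}\sum_{j\ne i}d_j\le t-d_i . \tag{3.7}$$

1) Consider an upper face. The function $g=h-(t-d_i)e_i$ differs from $f$ by at most $t$, so its NCP has a solution $y\in[x]_r$. Both $y$ and $p$ are stationary for $h$ on $X$ in every coordinate $j\ne i$. Adding the two stationarity inequalities gives $\pi_j\le0$ for these $j$. By (2.1), $\pi_i\ge0$. Since $y_i\le x_i+r<p_i$, we obtain

$$h_i(p)\ge h_i(y)\ge t-d_i\ge\eta_i(p).$$

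For a free lower face take $g=h+(t-d_i)e_i$. Again there is a solution $y\in[x]_r$, and $\pi_i\ge0$. Now $y_i\ge x_i-r>p_i>0$, so $g_i(y)=0$ and

$$h_i(p)\le h_i(y)=-(t-d_i)\le-\eta_i(p).$$

2) Let $B$ be the set of indices with $p_i=b_i$ or $p_i=a_i>0$. By Lemma 2.1, $p$ solves the NCP for $g=h-\sum_{i\in B}h_i(p)e_i$. Hence $g$ differs from $f$ by more than $t$ somewhere. It follows that $|h_i(p)|>t-d_i$ for some $i\in B$. Stationarity determines the sign of $h_i(p)$, and (3.7) gives (3.6).

The last assertion follows from part 2 of Theorem 3.1. □

The choice $\gamma=R/4$, $r=R/2$ gives (1.2). The required points exist by Lemma 2.1, and it remains to compute them.

**Proposition 3.1** *Let $h$ and $d$ be given by (3.3), and let all data be rational.*

1. *If a positive diagonal matrix $D$ is given for which $DM$ is positive semidefinite, then the points in Theorem 3.2 can be computed in polynomial time.*
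2. *Suppose that $\delta f=S+[-\Delta,\Delta]$ contains a positive semidefinite matrix. Then*

$$M=S+\tfrac12\operatorname{diag}\big((\Delta+\Delta^{\mathrm T})e\big)$$

   *is positive semidefinite, and $\|d\|_1=2R\,e^{\mathrm T}\Delta e$. This is at most twice the value of $\|d\|_1$ for any other matrix $M$.*

*Proof.* 1) Multiplication of $h$ by $D$ preserves stationarity. Substitute the fixed coordinate, if there is one, and put $u=y-a$ in the others. We obtain an affine map $M'u+q'$ on an interval $[0,c]$, with $M'$ positive semidefinite. Its stationary points are the $u$-parts of the solutions of the linear complementarity problem for

$$\begin{pmatrix}u\\ \lambda\end{pmatrix}\mapsto\begin{pmatrix}M'&I\\-I&0\end{pmatrix}\begin{pmatrix}u\\ \lambda\end{pmatrix}+\begin{pmatrix}q'\\ c\end{pmatrix}. \tag{3.8}$$

This problem is monotone and has a solution by Lemma 2.1. Minimizing its complementarity gap is a convex quadratic program, which can be solved exactly in polynomial time [12].

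2) For every $z$,

$$z^{\mathrm T}Sz\ge-|z|^{\mathrm T}\Delta|z|\ge-\tfrac12\sum_i\big((\Delta+\Delta^{\mathrm T})e\big)_i\,z_i^2 .$$

Thus $M$ is positive semidefinite. The value of $\|d\|_1$ follows from (3.3). Any matrix $M$ satisfies $|\delta f-M|\ge\Delta$, which gives the last assertion. □

Part 2 applies when $f$ is monotone and differentiable and $\delta f$ contains $f'(x)$. In this case the test needs only $x$, $R$, $f(x)$ and $\delta f$.

For a general $P_*(\kappa)$ matrix $M$, form (3.8) without scaling. Its matrix is again $P_*(\kappa)$, since $s\mapsto\max(s,(1+4\kappa)s)$ is subadditive. The interior point methods of [11] solve such a problem in a number of iterations polynomial in $\kappa$ and the input length.

## 4 Sharpness of the guarantee

Fix a rational $K\ge1$. An *instance* consists of rational data $x\ge0$, $R$, $f(x)$, $\delta f$ and $M$, together with a rational diagonal matrix $D$ such that $1\le D_{jj}\le K$ and $DM$ is positive semidefinite. Define $d$ by (3.3). A continuous function is *consistent* with the instance if it takes the given value at $x$ and satisfies (3.2).

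A test reads the instance and may decline to answer. It is *correct* if each assertion it makes holds for all consistent functions. Consider the following guarantees.

- **(A)** If some consistent function is $t$-solvable on $[x]_{R/2}$, the test asserts that $[x]_R$ contains a solution.
- **(B)** If some consistent function is $t$-unsolvable on $[x]_R$, the test asserts that $[x]_{R/2}$ contains no solution.

Sect. 3 provides a correct polynomial-time test with both properties for $t=8K\|d\|_1$, and hence for $t=8Kn\|d\|_\infty$.

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. If, for some rational $K\ge1$, a correct polynomial-time test satisfies (A) or (B) with $t=cKn\|d\|_\infty$, then* P = NP. *The same conclusion therefore holds for $t=cK\|d\|_1$.*

*Proof.* We use the following consequence of the PCP theorem [7, Sect. 2.1]. For some rational $\theta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from formulas in which at most a fraction $1-\theta$ of the clauses can be satisfied. This holds even if each clause has three literals and each variable occurs five times.

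Form the graph $G$ with one vertex for each occurrence of a literal. Join two occurrences if they belong to the same clause or contradict each other. Let $k$ be the number of vertices. All degrees lie between 2 and 6, and the independence number $\alpha(G)$ is the largest number of simultaneously satisfiable clauses. It is thus NP-hard to distinguish

$$\alpha(G)\le(1-\theta)k/3\qquad\text{from}\qquad\alpha(G)=k/3 .$$

1) *The instances.* Take variables $\xi$ and $s$, variables $u_i,v_i,z_i$ for each vertex $i$, and a variable $w_{ij}=w_{ji}$ for each edge. Their number is $n\le6k+2\le7k$. Define $h(y)=My+q$ by

$$\begin{aligned}
h_\xi&=\xi-1, & h_s&=\frac{1-\theta/2}{45}-\frac1{15}\sum_iv_i,\\
h_{u_i}&=\frac{v_i}K+\sum_{j\sim i}w_{ij}, & h_{v_i}&=\frac23+\frac s{15}+kz_i-u_i,\\
h_{z_i}&=1-kv_i, & h_{w_{ij}}&=K(1-u_i-u_j).
\end{aligned}$$

Let $D$ have the entry $K$ in the rows $u_i$ and the entry 1 in all other rows. Then $y^{\mathrm T}DMy=\xi^2\ge0$. Obtain $\delta f$ from $M$ by placing the interval $[-1,1]/(kK)$ in each position $(u_i,\xi)$.

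Put $R=4$ and prescribe $f(x)=h(x)$. For (A) take $x=0$. For (B) take the point $x$ with $s=5$ and all other coordinates zero. In both cases $\|d\|_\infty=4/(kK)$. With $c=\theta/2800$ we have

$$cKn\|d\|_\infty\le\tau:=\theta/100 .$$

2) *The case $\alpha(G)\le(1-\theta)k/3$.* Suppose that $y\ge0$ satisfies, for every coordinate $m$,

$$h_m(y)\le\tau\ \text{ if } y_m>0,\qquad h_m(y)\ge-\tau\ \text{ if } y_m<2. \tag{4.1}$$

We claim that $y<2e$ and $s=0$.

Clearly $\xi\le1+\tau$. If $w_{ij}>0$, then $u_i+u_j\ge1-\tau$. One of these two variables, say $u_i$, is positive, so $w_{ij}\le h_{u_i}(y)\le\tau$. Hence $w_{ij}<2$ for every edge, and (4.1) gives

$$u_i+u_j\le1+\tau\quad\text{for every edge}. \tag{4.2}$$

Since $G$ has no isolated vertex, $u_i\le1+\tau$ for all $i$.

Next,

$$v_i>0\quad\text{implies}\quad u_i\ge\tfrac23+kz_i-\tau. \tag{4.3}$$

If $z_i>0$, then $kv_i\ge1-\tau>0$, and (4.3) gives $kz_i\le\frac13+2\tau$. Thus $z_i<2$ for all $i$, and (4.1) gives $v_i\le(1+\tau)/k$.

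Since $2(\frac23-\tau)>1+\tau$, relations (4.2) and (4.3) show that $\{i:v_i>0\}$ is an independent set. Therefore $\sum_iv_i\le(1+\tau)(1-\theta)/3$, and

$$h_s(y)\ge\frac{\theta/2-\tau}{45}=\frac{49}{45}\,\tau>\tau .$$

So $s=0$, which proves the claim.

Now let $g$ be continuous and differ from $h$ by at most $\tau$ on the interval in question. A stationary point of $g$ on $[0,2]^n$ satisfies (4.1). By the claim it lies on no free face, so it is a solution. Hence, in the instance for (A), the consistent function $h$ is $\tau$-solvable on $[x]_{R/2}$.

In the instance for (B), a solution for $g$ in $[x]_R$ would also satisfy (4.1) and thus have $s=0$. But $s\ge1$ on this interval. Hence $h$ is $\tau$-unsolvable on $[x]_R$. In either instance the test must make the assertion named in its guarantee.

3) *The case $\alpha(G)=k/3$.* Let $V$ be an independent set of size $k/3$. The affine function

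$$f(y)=h(y)-\frac{\xi}{kK}\sum_{i\in V}e_{u_i}$$

is consistent with both instances. Every solution of its NCP has $\xi=1$.

Suppose that a solution has $s<5$, and that $v_i<1/k$ for some $i\in V$. Then $f_{z_i}>0$, so $z_i=0$. From $f_{v_i}\ge0$ we get $u_i<1$. From $f_{u_i}\ge0$ we get $w_{ij}>0$ for some neighbor $j$, and consequently $u_j=1-u_i>0$. But $j\notin V$, so $f_{u_j}\ge w_{ij}>0$. This violates complementarity.

A solution with $s<5$ must therefore have $\sum_iv_i\ge1/3$. Then $f_s<0$, which is impossible. Hence $f$ has no solution in $[0,4]^n$, and a correct test cannot make the assertion in (A).

On the other hand, put $\xi=1$ and $s=5$. For each $i\in V$ put $u_i=1$ and $v_i=(1-\theta/2)/k$, and put $w_{ij}=\theta/(2kK)$ on one edge at $i$. Set all other variables to zero. Since $V$ is independent, substitution shows that this point solves the NCP for $f$. It lies in the interval $[x]_{R/2}$ of the instance for (B), so a correct test cannot make the assertion in (B).

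The instances are constructed from $G$ in polynomial time. Either guarantee would therefore distinguish the two cases. □

*Remark 4.1* The proof uses correctness only for affine functions with matrix in $\delta f$. It therefore also covers tests that know $\delta f$ to be an enclosure of the Jacobian. Moreover, the construction is polynomial in the encoding length of $K$. If $K$ is allowed to vary, the choice $K=\lceil2^n/c\rceil$ shows that even $t=2^n\|d\|_1$ cannot be guaranteed for all sufficient matrices in polynomial time, unless P = NP.

## 5 Algorithm and examples

**Algorithm 1** Let $x\ge0$ be an approximate solution, let $R>0$, and let $\delta f$ satisfy (3.2) on $X=[x]_R$. Choose $M$ and $K\ge1$ such that the map $h$ in (3.3) is known to be a model, for instance by Proposition 2.1 or 3.1. Put $\sigma=0$ and $\gamma=R/4$.

- For each free face, fix $p_i$ as in (3.5) and compute a point $p$ that is stationary for $h$ in the other coordinates. If (3.5) holds for all these points, report that $[x]_R$ contains a solution.
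- Compute a stationary point $p$ of $h$. If (3.6) holds for some $i$, report that $[x]_{3R/4}$ contains no solution.

The algorithm solves at most $2n+1$ linear complementarity problems, and checking the results takes $O(n^3)$ arithmetic operations. This is more work than evaluating (1.1) for a given $\delta F$, so it is reasonable to try (1.1) first.

On small intervals the hypothesis of Theorem 3.2 follows from a first order condition, which allows degenerate solutions.

**Proposition 5.1** *Let $f$ be continuous and be differentiable at a solution $x^*$. Suppose that $J=f'(x^*)$ is sufficient and that $x^*$ is an isolated solution of the NCP for $f(x^*)+J(y-x^*)$. Then there are $\mu,R_0>0$ such that Algorithm 1 validates $[x]_R$ whenever*

$$0<R\le R_0,\qquad\|x-x^*\|_\infty\le R/4,\qquad 8K\,e^{\mathrm T}|\delta f-M|\,e\le\mu .$$

*Proof.* By Theorem 3.2 it suffices to find $\mu$ and $R_0$ such that the first two conditions make $f$ $\mu R$-solvable on $[x]_{R/2}$. Suppose that there are none. Then there are radii $R_m\to0$, centers $x^m\ge0$ with $\|x^m-x^*\|_\infty\le R_m/4$, and continuous functions $g^m=f+o(R_m)$ with no solution in $[x^m]_{R_m/2}$.

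A stationary point $y^m$ of $g^m$ on this interval lies on a free face. The interval contains $x^*$, and its free faces have distance at least $R_m/4$ from $x^*$. Along a subsequence,

$$(y^m-x^*)/R_m\to z\ne0,$$

and $z_j\ge0$ whenever $x_j^*=0$.

If $f_j(x^*)>0$, then $y_j^m=x_j^*=0$ for large $m$, so $z_j=0$. If $f_j(x^*)=0$, then $g_j^m(y^m)/R_m\to(Jz)_j$, and stationarity gives $z_j(Jz)_j\le0$. Since $J$ is sufficient, all products $z_j(Jz)_j$ vanish.

Suppose that $f_j(x^*)=0$ and $(Jz)_j\ne0$. Then $z_j=0$. For large $m$, the point $y^m$ lies on no free face with index $j$, while $g_j^m(y^m)\ne0$. This forces $y_j^m=0$ and $g_j^m(y^m)>0$. Hence $x_j^*=0$ and $(Jz)_j>0$.

It follows that $x^*+\lambda z$ solves the linearized problem for all small $\lambda>0$, a contradiction. □

*Remark 5.1* After preconditioning, Proposition 5.1 covers every strongly regular solution of a continuously differentiable problem. Let $U=\{i:x_i^*>0\}$ and $W=\{i:f_i(x^*)>0\}$, and let $Z$ contain the remaining indices. Strong regularity means that $J_{UU}$ is nonsingular and that $C=J_{ZZ}-J_{ZU}J_{UU}^{-1}J_{UZ}$ is a P matrix [14]. Define

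$$\tilde f_U=J_{UU}^{-1}f_U,\qquad\tilde f_Z=f_Z-J_{ZU}\tilde f_U,\qquad\tilde f_W(y)=y_W .$$

Where $y_U>0$ and $f_W(y)>0$, the NCPs for $f$ and $\tilde f$ have the same solutions. The matrix $\tilde f'(x^*)$ is block triangular with diagonal blocks $I,C,I$. It is therefore a P matrix, and the linearized problem has a unique solution. A valid constant $K$ must still be supplied. We do not claim that one can be found efficiently for every P matrix.

*Example 1* Let

$$f(y)=My,\qquad M=\begin{pmatrix}1&-10\\10&1\end{pmatrix},\qquad 0<x\le\tfrac R2e .$$

This function is strongly monotone, and its solution $y=0$ lies in $[x]_{R/2}$. With $\delta f=M$ we have $K=1$ and $d=0$. By Theorem 3.2, Algorithm 1 validates $[x]_R$ for every $R>0$.

For $[x]=x+R[-e,e]$, the formulas of [2, Sect. 3] give

$$\delta F(x,[x])=\begin{pmatrix}1&-10\,[x_2/R,\,1]\\10\,[0,\,1-x_1/R]&1\end{pmatrix}.$$

This interval matrix contains the matrices with rows $(1,-s)$ and $(0,1)$ for $s=5$ and $s=10$. Let $(\lambda,\nu)$ be the first row of $A^{-1}$. Then (1.1) requires $|1-\lambda|+|s\lambda-\nu|\le1$ for both values of $s$. Adding these inequalities gives $2|1-\lambda|+5|\lambda|\le2$. Hence $\lambda=0$, and then $\nu=0$.

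So (1.1) fails for every nonsingular $A$. In particular, it has no guarantee of the form (1.2) with any constant.

*Example 2* Let

$$h(y)=(1-y_3,\ 1-y_3,\ y_1+y_2-1)^{\mathrm T},\qquad X=[0,\tfrac52]^2\times[0,3],\qquad\gamma=\tfrac12 .$$

The matrix of $h$ is skew-symmetric, so we may take $K=1$ and $\sigma=0$. The solutions for $h$ form the segment $y_1+y_2=1$, $y_3=1$ in $R^3_+$, and none of them is isolated.

Let $d=\varepsilon e$ with $\varepsilon\le1$. For the three free faces take the points

$$(2,0,0)^{\mathrm T},\qquad(0,2,0)^{\mathrm T},\qquad(\tfrac52,\tfrac52,\tfrac52)^{\mathrm T}.$$

All terms $\psi_j$ in (3.4) vanish, so $\eta_i(p)=\varepsilon$. The corresponding values $h_i(p)$ are $1$, $1$ and $4$. By Theorem 3.1, every continuous $f$ with $|f-h|\le e$ has a solution in $X$. This bound is exact, because for $\varepsilon>1$ the first component of $h-\varepsilon e_1$ is negative on $R^3_+$.
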